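\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The entropy curve of a lossy bosonic mode determines its spectrum when the output has finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the output entropy of a beam splitter with one vacuum port, as a function of the transmissivity, reveals about the other input. We show that among one-mode states whose output has finite rank, this function determines every eigenvalue of the input and of every output. These states include cat states and all states of bounded photon number. Within the same class, finite mixtures of number states and of collinear coherent states are determined completely, up to a rigid motion of phase space. For several modes the spectrum is not always determined, but among states of bounded photon number it is determined for almost every state with a given photon cutoff $n\geq 2$.
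\end{abstract}

\section{Introduction}

The Entropy Photon-Number Inequality (EPnI) of Guha, Erkmen and Shapiro \cite{guha} bounds the output entropy of a beam splitter from below. Let the output mode be
\[
c=\sqrt{\eta}\,a+\sqrt{1-\eta}\,b,
\]
with $a$ in the state $\rho$ and $b$ in the vacuum. We write $\rho_\eta$ for the state of $c$ and call
\[
\eta\longmapsto S(\rho_\eta)=-\tr(\rho_\eta\log\rho_\eta),\qquad 0\le\eta\le1,
\]
the \emph{entropy curve} of $\rho$. For states diagonal in the number basis, Das, Sharma and Muthukrishnan \cite{das} turned the EPnI into a differential inequality for this curve, and they proved the EPnI for two nonzero eigenvalues. The one-mode inequality with a vacuum port was later established in Ref.~\cite{dtg2}, and a recent preprint proves the general finite-energy EPnI \cite{epni}. It is also known that the curve is concave \cite{lupu}, and that for a given spectrum it is lowest when the eigenvalues are placed on the number states in decreasing order \cite{dtg1}.

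These results describe the curve of a given state. The examples of Ref.~\cite{das} suggest the opposite question. The state with weights $1-p$ and $p$ on $\ket0$ and $\ket1$ has the curve $H_b(\eta p)$, where $H_b$ is the binary entropy, so its curve reveals $p$. Moving the same two eigenvalues to other number states raises the curve. Thus the curve mixes information about eigenvalues and eigenvectors. \emph{Can a change of eigenvectors hide a change of eigenvalues, or does the entropy curve determine the spectrum?}

The question has a classical analogue. Guo, Wu, Shamai and Verd\'u \cite{guo} conjectured that the minimum mean-square error in Gaussian noise, as a function of the signal-to-noise ratio, determines the input up to shift and reflection; see Refs.~\cite{ledoux,mps} for partial results. The closest quantum result that we know is that of He, Hou and Li \cite{he}, who showed that the entropy along the depolarizing channel determines the spectrum. There the eigenvectors play no role and each eigenvalue moves linearly. Neither is true under loss, and we have not found the question asked for this channel.

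We say that a one-mode state is of \emph{finite type} if it is supported on the span of finitely many vectors $(a^\dagger)^m\ket\alpha$, where $\ket\alpha$ is a coherent state. These are exactly the states whose outputs have finite rank. In this paper, we prove that among states of finite type the entropy curve determines the spectrum of every $\rho_\eta$, including $\rho_1=\rho$ (Theorem~\ref{main}). For a pure input of finite type, the entanglement entropy as a function of $\eta$ therefore fixes all the Schmidt coefficients. We then recover the state itself for certain mixtures of number states and of coherent states (Theorems~\ref{number}--\ref{coherent}), and treat several modes with bounded photon number (Theorem~\ref{multi}). Arbitrary states with outputs of infinite rank are not covered.

\section{The eigenvalues of the beam-splitter output}

With $N=a^\dagger a$, the output is
\begin{equation}\label{kraus}
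\rho_\eta=\sum_{k=0}^\infty\frac{(1-\eta)^k}{k!}\,\eta^{N/2}a^k\rho\,(a^\dagger)^k\eta^{N/2}.
\end{equation}
Equivalently, let $D(\xi)$ be the displacement operator and $\chi_\rho(\xi)=\e^{|\xi|^2/2}\,\tr[\rho D(\xi)]$. Then
\begin{equation}\label{char}
\chi_{\rho_\eta}(\xi)=\chi_\rho(\sqrt\eta\,\xi).
\end{equation}
Displacements, rotations and reflections of phase space do not change the entropy curve.

In the Bargmann representation $\ket m\mapsto w^m/\sqrt{m!}$, the operator $a$ is $d/dw$ and $\eta^{N/2}$ is the substitution $w\mapsto\sqrt\eta\,w$. Suppose that $\rho_\eta$ has finite rank for some $\eta\in(0,1)$. By \eqref{kraus}, the functions in the support of $\rho$ and all their derivatives span a finite-dimensional space. They are then exponential polynomials, so $\rho$ is of finite type. The converse is part of the next lemma.

Let $\mathcal E$ be the field generated over $\mathbb C$ by the functions $\eta$ and $\e^{c\eta}$, $c\in\mathbb C$.

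\begin{lemma}\label{branches}
Let $\rho$ be of finite type. There are finitely many real-analytic functions $\lambda_0,\dots,\lambda_{r-1}$ on $\mathbb R$, with sum $1$, such that
\begin{enumerate}
\item[(i)] for $0<\eta<1$, they are the nonzero eigenvalues of $\rho_\eta$;
\item[(ii)] each $\lambda_j$ is algebraic over $\mathcal E$;
\item[(iii)] $\lambda_j$ vanishes at $\eta=0$ to order exactly $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the smallest $a$-invariant subspace containing the support of $\rho$. Its dimension $r$ is finite. Let $A$ be the restriction of $a$ to $W$ and $A^*$ its adjoint in $W$, and put
\[
R(\eta)=\sum_{k}\frac{(1-\eta)^k}{k!}A^k\rho A^{*k},\qquad
B(\eta)=\sum_{k}\frac{(\eta-1)^k}{k!}A^{*k}A^k .
\]
Both matrices solve linear differential equations with constant coefficients, so their entries lie in $\mathcal E$. By the definition of $W$, we have $R(\eta)>0$ for $\eta<1$. For $\psi=\sum_m\psi_m\ket m\in W$, the binomial theorem gives
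\begin{equation}\label{B}
\bra\psi B(\eta)\ket\psi=\sum_m\eta^m|\psi_m|^2 ,
\end{equation}
so $B(\eta)>0$ for $\eta>0$.

Let $T$ be the restriction of $\eta^{N/2}$ to $W$. Then $\rho_\eta=TRT^*$ and $T^*T=B$. Hence, for $0<\eta<1$, the nonzero eigenvalues of $\rho_\eta$ are the $r$ eigenvalues of $RB$. This matrix is similar to the analytic Hermitian matrix $R^{1/2}BR^{1/2}$ for $\eta<1$, and to $B^{1/2}RB^{1/2}$ for $\eta>0$. By Rellich's theorem \cite[Ch.~II, Theorem 6.1]{kato}, its eigenvalues can be labelled analytically on each of these half-lines. The two labellings agree on $(0,1)$ up to a permutation. This proves (i) and (ii), and the sum is $1$ everywhere by analyticity.

Every $\psi\in W$ is annihilated by a monic polynomial in $a$ of degree $r$. It is therefore determined by $\psi_0,\dots,\psi_{r-1}$, which are coordinates on $W$. The eigenvalues of $RB$ are the min--max values of
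\[
\bra\psi B(\eta)\ket\psi\big/\bra\psi R(\eta)^{-1}\ket\psi .
\]
For $0<\eta\le1/2$, the numerator is within constant factors of $\sum_{m<r}\eta^m|\psi_m|^2$ by \eqref{B}, and the denominator is within constant factors of $\sum_{m<r}|\psi_m|^2$. So the eigenvalues, in decreasing order, are within constant factors of $1,\eta,\dots,\eta^{r-1}$. This gives (iii).
\end{proof}

\section{$\rho$ is of finite type}

We need to separate the terms of the sum $\sum_j\lambda_j\log\lambda_j$. We use the following theorem of Ax \cite{ax}. If $y_1,\dots,y_n$, $n\ge1$, are power series in one variable without constant term that are linearly independent over $\mathbb Q$, then
\[
\operatorname{trdeg}_{\mathbb C}\,\mathbb C(y_1,\dots,y_n,\e^{y_1},\dots,\e^{y_n})\ge n+1 .
\]
Let $\mathcal K$ be the field of meromorphic germs at $\eta=0$ that are algebraic over $\mathcal E$.

\begin{lemma}\label{logs}
Let $f_i$ and $\ell_i$ be finitely many holomorphic germs at $0$ with $f_i\in\mathcal K$, $\e^{\ell_i}\in\mathcal K$ and $\ell_i(0)=0$. If $\sum_if_i\ell_i\in\mathcal K$, then
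\[
\sum_if_i(0)\,\ell_i(\eta)=c\eta\quad\text{for some }c\in\mathbb C .
\]
\end{lemma}

\begin{proof}
Renumber so that $\ell_1,\dots,\ell_s$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo $\mathbb C\eta$. We claim that it is algebraically independent over $\mathcal K$.

Suppose not. Then we can choose $c_1,\dots,c_t$, $t\geq1$, linearly independent over $\mathbb Q$, such that over $\mathbb C(\eta,\e^{c_1\eta},\dots,\e^{c_t\eta})$ the germs $\ell_1,\dots,\ell_s$ are algebraically dependent and all the $\e^{\ell_i}$ are algebraic. The $s+t$ series $\ell_1,\dots,\ell_s,c_1\eta,\dots,c_t\eta$ are linearly independent over $\mathbb Q$. Together with their exponentials, they generate a field of transcendence degree at most $(t+1)+(s-1)=s+t$. This contradicts Ax's theorem.

Now write $\ell_i\equiv\sum_{k\le s}q_{ik}\ell_k$ modulo $\mathbb C\eta$, with $q_{ik}\in\mathbb Q$. The hypothesis gives $\sum_k\left(\sum_if_iq_{ik}\right)\ell_k\in\mathcal K$. By the claim, $\sum_if_iq_{ik}=0$ for every $k$. Evaluating these identities at $0$ proves the lemma.
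\end{proof}

\begin{theorem}\label{main}
Let $\rho$ and $\sigma$ be one-mode states of finite type with $S(\rho_\eta)=S(\sigma_\eta)$ for infinitely many $\eta\in[0,1]$. Then, for every $\eta\in[0,1]$, the states $\rho_\eta$ and $\sigma_\eta$ have the same nonzero eigenvalues with the same multiplicities. In particular, so do $\rho$ and $\sigma$.
\end{theorem}

\begin{proof}
A tilde marks quantities belonging to $\sigma$. By Lemma~\ref{branches}, near any $\eta_0\in[0,1]$ we have
\begin{equation}\label{UV}
S(\rho_\eta)-S(\sigma_\eta)=U(\eta)\log|\eta-\eta_0|+V(\eta),
\end{equation}
where $U$ and $V$ are analytic at $\eta_0$, and $U=0$ if $0<\eta_0<1$. A meromorphic germ cannot equal $\log|\eta-\eta_0|$ along a sequence tending to $\eta_0$. So the zeros of \eqref{UV} accumulate at $\eta_0$ only if $U=V=0$. It follows that the two curves coincide, and that $U=V=0$ in the representation at $\eta_0=0$.

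Near $0$, write
\[
\lambda_j=b_j\eta^j\e^{\ell_j(\eta)},\qquad b_j>0,\quad \ell_j(0)=0,
\]
and put $\lambda_j=b_j=\ell_j=0$ for $j\ge r$. Do the same for $\sigma$. The equations $U=0$ and $V=0$ give
\begin{gather}
\sum_k k\,(\lambda_k-\tilde\lambda_k)=0,\label{first}\\
\sum_k(\lambda_k\ell_k-\tilde\lambda_k\tilde\ell_k)\in\mathcal K.\label{second}
\end{gather}

We prove $\lambda_j=\tilde\lambda_j$ by induction on $j\geq0$. Assume that $\lambda_k=\tilde\lambda_k$ for $k<j$. Both families sum to $1$, so \eqref{first} implies
\[
\sum_{k\ge j}(j+1-k)(\lambda_k-\tilde\lambda_k)=0 .
\]
The term $k=j+1$ vanishes, and therefore $\lambda_j-\tilde\lambda_j=O(\eta^{j+2})$. In particular $b_j=\tilde b_j$. If this number is zero, there is nothing more to prove. Otherwise
\begin{equation}\label{order2}
\ell_j-\tilde\ell_j=O(\eta^2).
\end{equation}
The terms with $k<j$ cancel in \eqref{second}. Divide the remaining terms by $\eta^j$. The coefficients $\lambda_k/\eta^j$ and $\tilde\lambda_k/\eta^j$ are holomorphic, and they vanish at $0$ unless $k=j$. Lemma~\ref{logs} gives $b_j(\ell_j-\tilde\ell_j)=c\eta$, and $c=0$ by \eqref{order2}. Thus $\lambda_j=\tilde\lambda_j$ near $0$, and hence on $\mathbb R$. The endpoints $\eta=0,1$ follow by continuity.
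\end{proof}

For states with at most $n$ photons, agreement at any $\nu(n)$ distinct transmissivities is enough, where $\nu(n)$ depends only on $n$. Indeed, the set of triples $(\rho,\sigma,\eta)$ with $S(\rho_\eta)=S(\sigma_\eta)$ is definable in the real exponential field. That structure is o-minimal \cite{wilkie}, so the finite fibres over $(\rho,\sigma)$ have bounded size.

\section{$\rho$ is a mixture of number states}

Let $\rho=\sum_kx_k\ket k\!\bra k$ and $G(s)=\sum_kx_ks^k$. The output is diagonal, with entries
\begin{equation}\label{thin}
z_i(\eta)=\sum_{k\ge i}\binom ki\eta^i(1-\eta)^{k-i}x_k=\frac{\eta^i}{i!}\,G^{(i)}(1-\eta).
\end{equation}
These satisfy $\eta z_i'=iz_i-(i+1)z_{i+1}$ \cite{das}. We show that the eigenvalues can evolve in this way only if the eigenvectors are displaced number states. The argument is the equality case of the estimate behind the majorization theorem of Ref.~\cite{dtg1}.

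\begin{theorem}\label{number}
Let $\rho$ be a finite mixture of number states, and let $\sigma$ be a state of finite type with the same entropy curve. Then $\sigma=D(\beta)\rho D(\beta)^\dagger$ for some $\beta\in\mathbb C$.
\end{theorem}

\begin{proof}
Let $n$ be the largest index with $x_n>0$. By Theorem~\ref{main}, the nonzero eigenvalues of $\sigma_\eta$ are $z_0,\dots,z_n$. Fix $\eta>0$ so small that $z_0>\dots>z_n>0$, and let $\phi_0,\dots,\phi_n$ be the corresponding unit eigenvectors. Their span is $a$-invariant. Differentiating \eqref{kraus} gives
\[
\eta\,\partial_\eta\sigma_\eta=\tfrac12(N\sigma_\eta+\sigma_\eta N)-a\sigma_\eta a^\dagger ,
\]
so first-order perturbation theory yields
\[
\eta z_i'=z_i\|a\phi_i\|^2-\sum_kz_k\,|\!\bra{\phi_i}a\ket{\phi_k}\!|^2 .
\]

For $1\le j\le n$, let $P$ project onto the span of $\phi_0,\dots,\phi_{j-1}$, and let $Q=\mathbb I-P$. The relation $[a,a^\dagger]=\mathbb I$ gives $\|Qa^\dagger P\|_2^2=j+\|QaP\|_2^2$ for the Hilbert--Schmidt norms. Summing over $i<j$, we get
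\begin{align*}
jz_j=-\eta\sum_{i<j}z_i'
&=\sum_{k\ge j}z_k\|Pa\phi_k\|^2-\sum_{i<j}z_i\|Qa\phi_i\|^2\\
&\le z_j\|Qa^\dagger P\|_2^2-z_{j-1}\|QaP\|_2^2\\
&=jz_j-(z_{j-1}-z_j)\|QaP\|_2^2 .
\end{align*}
Hence $QaP=0$ and the inequality is an equality. Since $z_j$ is strictly larger than every other eigenvalue of $\sigma_\eta$ on the range of $Q$, the range of $Qa^\dagger P$ lies in $\mathbb C\phi_j$.

The case $j=1$ shows that $\phi_0$ is a coherent state $\ket\alpha$. For $n=0$ this follows directly from invariance. By induction, the span of $\phi_0,\dots,\phi_j$ is that of $(a^\dagger)^i\ket\alpha$, $i\le j$. Thus $\phi_j=D(\alpha)\ket j$ up to a phase, and $\sigma_\eta=D(\alpha)\rho_\eta D(\alpha)^\dagger$. By \eqref{char}, the theorem holds with $\beta=\alpha/\sqrt\eta$.
\end{proof}

When both states are diagonal, we can allow infinitely many nonzero eigenvalues. Call a probability vector $\pmb x$ \emph{regular} if it has finite support, or if $x_k>0$ for large $k$ and $\gamma_k=(k+1)x_{k+1}/x_k$ has a finite limit. This covers the ultra-log-concave distributions, for which $\gamma_k$ is nonincreasing. It also covers the Poisson mixtures of bounded intensity, for which $\gamma_k$ is nondecreasing and bounded.

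\begin{theorem}\label{regular}
Two mixtures of number states with regular probability vectors and the same entropy curve are equal.
\end{theorem}

\begin{proof}
Regularity gives $x_k\le C^k/k!$ for some $C$, so $G$ is entire of exponential type. Put $u_i=z_i/\eta^i$, and omit the indices for which this is identically zero. Each remaining $u_i$ is entire and positive on $[0,1)$. If the support is infinite and $\gamma_k\to\gamma$, then by \eqref{thin}
\[
\frac{u_i(\eta)}{x_i}=\sum_{k\geq0}\frac{(1-\eta)^k}{k!}\,\gamma_i\gamma_{i+1}\cdots\gamma_{i+k-1}\longrightarrow\e^{\gamma(1-\eta)}
\]
as $i\to\infty$, uniformly on compact subsets of $\mathbb C$.

Fix an open disc $\Omega\supset[0,1]$. For large $i$, the functions $\log(u_i/x_i)$ are holomorphic and uniformly bounded on $\Omega$. Using $x_i\le C^i/i!$ and $\sum_iiz_i=G'(1)\eta$, we obtain
\[
-S(\rho_\eta)=G'(1)\,\eta\log\eta+\sum_{i\le I}z_i\log u_i+V(\eta),
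\]
with $I$ finite and $V$ holomorphic on $\Omega$. The same holds for the second state.

Continue the equality of the two curves analytically to a neighbourhood of a point $\zeta\in\Omega$, and then once around $\zeta$. For $\zeta=0$ this gives $G'(1)=\tilde G'(1)$. For $\zeta\ne0$ it gives
\[
\sum_i\operatorname{ord}_\zeta(u_i)\,z_i(\eta)=\sum_i\operatorname{ord}_\zeta(\tilde u_i)\,\tilde z_i(\eta).
\]
These are finite sums of entire functions, so we may set $\eta=0$. Only $i=0$ survives, and $\operatorname{ord}_\zeta(u_0)=\operatorname{ord}_\zeta(\tilde u_0)$. Since $\Omega$ is arbitrary, $G$ and $\tilde G$ have the same zeros with the same multiplicities. Hadamard's theorem and $G(1)=\tilde G(1)=1$ give $G(s)=\e^{c(s-1)}\tilde G(s)$. Finally $c=G'(1)-\tilde G'(1)=0$.
\end{proof}

\section{$\rho$ is a mixture of coherent states}

Let
\begin{equation}\label{const}
\rho=\sum_{j=1}^rp_j\ket{\alpha_j}\!\bra{\alpha_j},
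\end{equation}
with distinct $\alpha_j$ and $p_j>0$. Here $S(\rho_\eta)$ is the Holevo information of the signal constellation over the pure-loss channel. The nonzero eigenvalues of $\rho_\eta$ are those of the Gram matrix
\[
\Gamma(\eta)_{jk}=\sqrt{p_jp_k}\,\exp\left[-\tfrac\eta2|\alpha_j-\alpha_k|^2+\mathrm i\eta\operatorname{Im}(\bar\alpha_j\alpha_k)\right].
\]
By analyticity, the functions $\lambda_j$ of Lemma~\ref{branches} are the eigenvalues of $\Gamma(\eta)$ for every real $\eta$. Theorem~\ref{main} therefore gives access to the limits $\eta\to\pm\infty$.

We first use $\eta\to-\infty$. The proof works inward from the ends of the constellation, as in the reconstruction of points on a line from their distances \cite{turnpike}. Distances alone do not always suffice for that, and the higher minors of $\Gamma$ remove the ambiguity.

\begin{lemma}\label{line}
Let $p$ and $q$ be finitely supported probability distributions on $\mathbb R$ whose Gram matrices have the same spectrum for all real $\eta$. Then $q$ is a translate of $p$ or of its reflection.
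\end{lemma}

\begin{proof}
Put $\tau=-\eta/2$. For $I=\{y_1<\dots<y_k\}$, let
\[
p_I=\prod_{y\in I}p(y),\qquad \Phi(I)=\sum_{i=1}^k(y_{k+1-i}-y_i)^2 .
\]
The sums of the principal $k\times k$ minors agree, that is,
\[
\sum_{|I|=k}(p_I-q_I)\det\big[\e^{\tau(x-y)^2}\big]_{x,y\in I}=0 ,
\]
where $I$ runs over subsets of the union of the two supports. By the rearrangement inequality, the order-reversing permutation strictly dominates each determinant as $\tau\to\infty$. The determinant is thus asymptotic to $\pm\e^{\tau\Phi(I)}$, with a sign depending only on $k$. This gives the following rule.
\begin{quote}
$(*)$ If a family of $k$-sets contains every $I$ with $p_I\ne q_I$, then the numbers $p_I-q_I$ sum to zero over the members that maximize $\Phi$.
\end{quote}

The growth of $\tr\,\Gamma^2$ shows that the supports have the same diameter. We may assume that it is positive, and translate both supports so that their extreme points are $\pm L$. Suppose that neither $q$ nor its reflection in $0$ equals $p$. Let $\delta=p-q$, and let $t$ be the largest $|x|$ with $\delta(x)\neq0$. Choose between $q$ and its reflection so that $t$ is as small as possible. The total masses agree, so $t>0$. We shall show that
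\begin{enumerate}
\item[(a)] $p(t)+p(-t)=q(t)+q(-t)$;
\item[(b)] $p(t)p(-t)=q(t)q(-t)$;
\item[(c)] $p(x)=p(-x)$ for $|x|>t$.
\end{enumerate}
By (a), (b) and the definition of $t$, we then have $q(\pm t)=p(\mp t)$. With (c), the reflection of $q$ agrees with $p$ for $|x|\ge t$, contrary to our choice.

Suppose first that $t=L$. Then (c) is empty, and (b) is $(*)$ for $k=2$. For $k=3$ the maximizers are the sets $\{-L,x,L\}$ with $|x|<L$. So $(*)$ and (b) give $\sum_{|x|<L}\delta(x)=0$, which is (a).

Now let $t<L$. We have
\[
\tr\,\Gamma^3=\sum_{x,y,z}p(x)p(y)p(z)\,\e^{\tau[(x-y)^2+(y-z)^2+(z-x)^2]}.
\]
When we subtract the same sum for $q$, only triples with an entry in $[-t,t]$ remain. The bracket is strictly convex in each variable. Among these triples it is largest exactly at the permutations of $(\pm t,L,-L)$, because $6L^2+2t^2>2(L+t)^2$. The leading coefficient is $6p(L)p(-L)[\delta(t)+\delta(-t)]$, and it must vanish. This proves (a), so $\delta(-t)=-\delta(t)\ne0$.

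Let $u_1>\dots>u_m>t$ and $-v_1<\dots<-v_n<-t$ be the common support points outside $[-t,t]$. Reflecting both distributions if necessary, assume $m\ge n$. Let $j\le n$, and consider the $2j$-sets that meet $[-t,t]$. Each has at most $j-1$ points to the left of $-t$, or at most $j-1$ points to the right of $t$. In these two cases $\Phi$ is uniquely maximized by
\[
I_-=\{-v_1,\dots,-v_{j-1},-t,u_j,\dots,u_1\},\qquad
I_+=\{-v_1,\dots,-v_j,t,u_{j-1},\dots,u_1\},
\]
respectively. Up to a common positive factor, the values of $p_I-q_I$ are $\delta(-t)p(u_j)$ and $\delta(t)p(-v_j)$. Both are nonzero, so by $(*)$ they must cancel and $\Phi(I_-)=\Phi(I_+)$. Hence $u_j=v_j$ and $p(u_j)=p(-v_j)$.

If $m>n$, take $j=n+1$. Every set is then in the first case, so $I_-$ is the only maximizer, which contradicts $(*)$. Thus $m=n$ and (c) holds. Finally, among all sets of size $2n+2$, the unique maximizer is $\{\pm u_1,\dots,\pm u_n,\pm t\}$. So $(*)$ gives (b).
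\end{proof}

\begin{theorem}\label{coherent}
Let $\rho$ be as in \eqref{const}, and let $\sigma$ be a state of finite type with the same entropy curve. Then $\sigma$ is a mixture of $r$ distinct coherent states with the same probabilities $p_1,\dots,p_r$. The two weighted constellations differ by an isometry of the plane if either
\begin{enumerate}
\item[(i)] the points $\alpha_j$ lie on a line; or
\item[(ii)] the distances $|\alpha_j-\alpha_k|$, $j<k$, are distinct, and so are the products $p_jp_k$, $j<k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$, $B$ and $T$ be the operators in the proof of Lemma~\ref{branches}, formed for $\sigma$. By Theorem~\ref{main}, $B^{1/2}RB^{1/2}$ has the eigenvalues of the positive matrix $\Gamma(\eta)$ for every $\eta>0$. So $R(\eta)>0$, and $\sigma_\eta=TRT^*$ is a state even for $\eta>1$. Equation \eqref{char} persists by analyticity.

For any state, $\e^{-|\xi|^2}\chi(\xi)$ is the Fourier transform of the Husimi function and is positive definite. Hence $\e^{-|\xi|^2/\eta}\chi_\sigma(\xi)$ is positive definite for all $\eta>0$, and so is its limit $\chi_\sigma$. By Bochner's theorem, $\sigma=\int\ket\beta\!\bra\beta\,d\mu(\beta)$ for a probability measure $\mu$. Distinct coherent states are linearly independent and the outputs have rank $r$, so the support of $\mu$ has exactly $r$ points. As $\eta\to\infty$, each Gram matrix tends to the diagonal matrix of its probabilities. These therefore agree.

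In case (i), note that $\tr\,\Gamma^3$ is a sum of exponentials $\e^{c\eta}$ with positive coefficients, one for each ordered triple of points. Here $|\operatorname{Im}c|$ is twice the area of the triangle. For $\rho$ all exponents are real, so the same is true for $\sigma$, whose points are thus collinear. Move both lines onto the real axis and apply Lemma~\ref{line}.

In case (ii), use $\tr\,\Gamma^2=\sum_{j,k}p_jp_k\e^{-\eta|\alpha_j-\alpha_k|^2}$. It has $\binom r2$ distinct nonzero exponents, so the distances for $\sigma$ are also distinct. The coefficient of each exponential identifies its pair $\{j,k\}$. Corresponding distances in the two constellations are therefore equal.
\end{proof}

\section{$\rho$ has several modes and bounded photon number}

Now let each of $d$ modes be mixed with its own vacuum at the same transmissivity. Part (iii) of Lemma~\ref{branches} fails for $d\geq2$, and so does Theorem~\ref{main}. Consider
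\[
\rho=\frac{1-p}2\Big(\ket{2,0}\!\bra{2,0}+\ket{0,2}\!\bra{0,2}\Big)+p\ket{1,1}\!\bra{1,1}.
\]
A single surviving photon is equally likely to be in either mode. Hence, with $H$ the Shannon entropy,
\[
S(\rho_\eta)=H[\mathrm{Bin}(2,\eta)]+2\eta(1-\eta)\log2+\eta^2S(\rho).
\]
We have $S(\rho)=\log2$ at $p=0$ and again at some $p\in(1/3,1)$. These two states have the same curve, but their ranks are $2$ and $3$. We now show that such examples are exceptional.

\begin{theorem}\label{multi}
Let $d,n\ge2$. Lebesgue-almost every $d$-mode state $\rho$ with at most $n$ photons has the following property. If $\sigma$ is a $d$-mode state of bounded photon number with the same entropy curve, then $\rho_\eta$ and $\sigma_\eta$ have the same nonzero eigenvalues, with multiplicities, for every $\eta\in[0,1]$.
\end{theorem}

\begin{proof}
Let $N$ be the total photon number, and let $m$ be the dimension of the space $\{N\le n\}$. For a complex matrix $X$ on this space, put $\mathcal J(X)=\sum_ia_iXa_i^\dagger$ and
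\[
F_X(\lambda,\eta)=\det\big[\lambda-\e^{(1-\eta)\mathcal J}(X)\,\eta^N\big].
\]
Since $\mathcal J$ is nilpotent, this is a polynomial of bounded degree, monic in $\lambda$. For a state $\rho$, it is the characteristic polynomial of $\rho_\eta$.

Suppose that $F_\rho$ is irreducible. Parts (i) and (ii) of Lemma~\ref{branches} hold with the same proof, using multi-indices. Exactly one branch, $\lambda_0$, is nonzero at $\eta=0$. If $\nu_j$ is the order of $\lambda_j$ there, then
\[
\sum_j\nu_j\lambda_j=1-\lambda_0+O(\eta^2).
\]
Write $\lambda_j=b_j\eta^{\nu_j}\e^{\ell_j}$ and argue as in Theorem~\ref{main}. The coefficients of $\log\eta$ give $\ell_0-\tilde\ell_0=O(\eta^2)$, and \eqref{second} with Lemma~\ref{logs} then gives $\lambda_0=\tilde\lambda_0$. As $F_\rho$ is the minimal polynomial of $\lambda_0$, it divides $F_\sigma$. The roots of $F_\rho$ already sum to $1$, so the other eigenvalues of $\sigma_\eta$ vanish.

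It remains to show that $F_\rho$ is almost always irreducible. The set $\mathcal Z$ of matrices $X$ with $F_X$ reducible is a cone, and it is constructible by Chevalley's theorem. It is also closed in the usual topology, since the coefficients of factors monic in $\lambda$ stay bounded when $X$ does. So $\mathcal Z$ is an algebraic cone. If it is proper, it meets the states in a set of measure zero.

To find a matrix outside $\mathcal Z$, order the number basis as $e_1,\dots,e_m$ with
\[
e_1=\ket{0,0},\quad e_2=\ket{1,1},\quad e_3=\ket{1,0},\quad e_m=\ket{0,1},
\]
the other modes being empty in these four vectors. Let $X=\sum_{j<m}\ket{e_j}\!\bra{e_{j+1}}$. Then $F_X(\lambda,1)=\lambda^m$, and the adjugate of $X$ is $\pm X^{m-1}=\pm\ket{e_1}\!\bra{e_m}$. Therefore
\[
\big|\partial_\eta F_X(0,1)\big|=\big|\tr\big[X^{m-1}\big(XN-\mathcal J(X)\big)\big]\big|
=\sum_i\bra{e_m}a_iXa_i^\dagger\ket{e_1}\ge1,
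\]
because all terms of the last sum are nonnegative and the first equals $1$. Eisenstein's criterion at the prime $\eta-1$ shows that $F_X$ is irreducible.
\end{proof}

\section{Discussion}

The conclusion of Theorem~\ref{main} cannot be extended from the spectrum to the state, or even to its photon-number distribution. The pure inputs
\[
\frac{\ket0+\ket2}{\sqrt2}\qquad\text{and}\qquad\frac{\ket1+\ket2}{\sqrt2}
\]
have mean photon numbers $1$ and $3/2$, and are not related by a rigid motion of phase space. Yet \eqref{kraus} shows that both outputs have the characteristic polynomial
\[
(\lambda-2t)\big[\lambda^2-(1-2t)\lambda+t^2\big],\qquad t=\eta(1-\eta)/2 .
\]

Nor can the von Neumann entropy be replaced by the purity, or by finitely many R\'enyi entropies of integer orders $2,\dots,n$. For small $\epsilon>0$, consider the states
\[
\rho^\pm=\frac1{n+1}\sum_{j=0}^n\ket j\!\bra j+\epsilon\Big(\sum_{j<n}\ket j\!\bra{j+1}\pm\ket0\!\bra n+\text{h.c.}\Big).
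\]
Their outputs are tridiagonal apart from the two corner entries, and differ only in the sign of those entries. A closed path of indices that uses the corners an odd number of times has length at least $n+1$. Hence $\tr(\rho_\eta^+)^k=\tr(\rho_\eta^-)^k$ for all $\eta$ and all $k\le n$, whereas $\tr(\rho^+)^{n+1}\ne\tr(\rho^-)^{n+1}$.

Our results concern exact equality, and we give no estimate of how an error in the curve affects the spectrum. We also do not know whether Theorem~\ref{main} holds for all one-mode states of finite energy. Lemma~\ref{logs} needs a finite sum, and the proof of Theorem~\ref{regular} needs the zeros of the $u_i$ not to accumulate in the plane. Finally, it would be interesting to know whether conditions (i) and (ii) can be dropped from Theorem~\ref{coherent}, so that the Holevo information determines every finite constellation.

\end{document}
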